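# A Kiefer–Wolfowitz Theorem for a Log-concave Distribution Function with Interval-censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often $n$ subjects must be inspected before the maximum likelihood estimator of a log-concave distribution function behaves as if the event times were observed exactly. Suppose that each subject has about $K$ visits, where $K\to\infty$ and $K^3\log n=o(n)$, and that the distribution function is smooth and strictly log-concave. When the gaps between visits are randomly jittered, the supremum distance between the estimator and the unobserved empirical distribution function has exact order $(\log n/(nK^2))^{2/5}$. The two are therefore asymptotically equivalent if and only if $K\gg n^{1/8}(\log n)^{1/2}$, and Kolmogorov confidence bands are then valid. With equally spaced visits, root-$n$ estimation requires order $n^{1/4}$ visits, even if the starting times are random. The estimator attains both thresholds without tuning. With $Q$ visits in total, jittered follow-up achieves the rate $Q^{-4/9}$ up to a logarithm, whereas equally spaced follow-up cannot improve on $Q^{-2/5}$.

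## 1 Introduction

In a follow-up study, an event is located only between two consecutive visits. More visits give shorter intervals, and at some point the loss of the exact event times should cease to matter. This article determines that point for a log-concave distribution function. The answer depends on whether the subjects keep their appointments exactly.

Let $X_1,\ldots,X_n$ be independent event times with distribution function $F_0$. Subject $i$ is inspected at times $T_{i1}<\dots<T_{i,m(i)}$, and we learn which of the resulting intervals $(L_i,R_i]$ contains $X_i$. This is mixed-case interval censoring (Schick and Yu, 2000). Chu, Ling and Yuan (2024) introduced the maximum likelihood estimator $\hat F_{lc}$ under the constraint that $\log F_0$ is concave, which we call the log-concave MLE. They proved existence, uniqueness and consistency, and left inference open. Their consistency theorem bounds an empirical moment of the $m(i)$, so it does not cover increasingly frequent follow-up.

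The natural benchmark is the empirical distribution function $\mathbb F_n$ of the unobserved $X_i$. For exact data, Kiefer and Wolfowitz (1976) showed that the MLE of a strictly concave distribution function is within $o_p(n^{-1/2})$ of $\mathbb F_n$. The distance is $O((\log n/n)^{2/3})$; see Balabdaoui and Wellner (2007). Wang (1986) proved an equivalence of this kind for increasing failure rate distributions, which are the reflections of log-concave distribution functions. Dümbgen and Rufibach (2009) proved one for log-concave densities.

With a bounded number of visits, the known rates are slower. Dümbgen, Freitag and Jongbloed (2004) obtained the uniform rate $(\log n/n)^{2/5}$ for a concave distribution function with current status data. Two visits with a bounded joint density that is positive on the diagonal improve the unconstrained cube-root rate by a logarithm (Birgé, 1999; Groeneboom and Ketelaars, 2011). Refining grids have been studied for current status data by Tang, Banerjee and Kosorok (2012), and for consistency with grouped data from a log-concave density by Danisman, Jankowski and de Souza (2026).

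With $K$ visits, linear interpolation has error $K^{-2}$, which suggests the threshold $K\asymp n^{1/4}$. The same threshold governs the estimation of a twice differentiable mean from noisy functional data, for both common and independent designs (Cai and Yuan, 2011; see Berger, Hermann and Holzmann, 2023, for the supremum norm). We show that this guess is right for equally spaced visits, but that an arbitrarily small fixed relative jitter halves the exponent. The orders of $K$ required for root-$n$ estimation in the supremum norm are as follows.

| Class of distribution functions | Equally spaced | Jittered |
|---|---|---|
| Smooth and strictly log-concave (necessary, and sufficient for $\hat F_{lc}$) | $n^{1/4}$ | $n^{1/8}(\log n)^{1/2}$ |
| Density only bounded above and below (necessary) | $n^{1/2}$ | $n^{1/4}(\log n)^{1/2}$ |

To our knowledge, neither the exact rate behind the first row nor the effect of jitter on it has been established before.

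Section 2 gives the results for the log-concave MLE. Section 3 gives lower bounds for all estimators and their consequence for study design. Section 4 discusses the scope of the results. Proofs are in the appendices.

## 2 Estimation under frequent inspection

### 2.1 Setting

We rescale time so that the study occupies $[0,1]$. Earlier events then have negative times, and we write $L_i=-\infty$ for a left-censored observation. Let $\|\cdot\|$ be the supremum norm on $[0,1]$.

**(A)** $F_0$ is log-concave and $0<F_0(0)<F_0(1)<1$. On $[0,1]$, the function $\phi_0=\log F_0$ is twice continuously differentiable, with $\phi_0'>0$ and $\phi_0''<0$.

The Weibull, log-normal and log-logistic distributions satisfy (A) for every compact study window of positive times.

Call the finite $L_i$ and $R_i$ *data points*. Call $\phi$ *feasible* if it is concave, nondecreasing, nonpositive and linear between consecutive data points. Then $\hat F_{lc}=e^{\hat\phi}$, where $\hat\phi$ maximizes
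$$l(\phi)=\frac1n\sum_{i=1}^n\log\big(e^{\phi(R_i)}-e^{\phi(L_i)}\big),\qquad \phi(-\infty)=-\infty,\quad\phi(\infty)=0,$$
over feasible $\phi$. The function $l$ is concave (Chu et al., 2024, Lemma 1).

The visit schedules are independent copies of a random sequence $T_1<\dots<T_m$ in $[0,1]$, independent of the event times. Their law depends on $n$ through a number $K=K_n$. Unless stated otherwise,
$$K\to\infty,\qquad K^3\log n=o(n).\tag{1}$$
The positive constants $c_1,c_2$ and $\alpha<\beta$ below do not depend on $n$.

**(S)** All gaps $T_{j+1}-T_j$ lie in $[c_1/K,c_2/K]$, and $T_1\le c_2/K$, $T_m\ge1-c_2/K$. Moreover, $P(T_1=0)\ge c_1$ and $P(T_m=1)\ge c_1$.

Let $\Pi(E)$ be the expected number of $j$ with $(T_j,T_{j+1})\in E$. Let $\nu$ be $K$ times Lebesgue measure on $[0,1]$, plus unit masses at $0$ and $1$. We distinguish two kinds of schedule.

**(J)** *Jittered:* $\Pi\le c_2\,\nu\otimes\nu$ everywhere, and $\Pi\ge c_1\,\nu\otimes\nu$ on the band $\{(s,t):\alpha\le K(t-s)\le\beta\}$.

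**(P)** *Punctual:* all visits in $(0,1)$ lie on the lattice $(V+\mathbb Z)/K$, where the subject's offset $V\in[0,1)$ has an arbitrary distribution.

For example, let visits fall at $(j+V+U_j)/K$, $j\in\mathbb Z$, with independent $V\sim\mathrm{Unif}(0,1)$ and $U_j\sim\mathrm{Unif}(-\rho,\rho)$, where $\rho\le1/4$. Move a visit that falls at most $1/(4K)$ outside $[0,1]$ to the nearest endpoint, and drop the other outside visits. Then (S) holds, and $\rho=0$ gives (P). For $\rho>0$, consecutive unmoved times have intensity $K^2g_\rho(K(t-s))$, where $g_\rho$ is the triangular density on $[1-2\rho,1+2\rho]$. Integrating over the moved visits shows that (J) holds with $[\alpha,\beta]=[1-\rho,1]$.

### 2.2 Distance from the empirical distribution function

**Theorem 1.** *Assume (A), (S), (J) and (1). Then*
$$\|\hat F_{lc}-\mathbb F_n\|=O_p\left(\Big(\frac{\log n}{nK^2}\Big)^{2/5}\right).$$
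*The order is exact: for some $c>0$, the left side exceeds $c(\log n/(nK^2))^{2/5}$ with probability tending to one.*

*Proof.* See Appendix A. ∎

At the two ends of the range (1), this rate becomes the current status rate $(\log n/n)^{2/5}$ and the exact-data rate $(\log n/n)^{2/3}$. Without (J), the following bound remains.

**Theorem 2.** *Assume (A), (S) and (1). Then $\|\hat F_{lc}-\mathbb F_n\|=O_p(K^{-2})$.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, $\sqrt n\|\hat F_{lc}-\mathbb F_n\|\to0$ in probability if and only if*
$$K\big/\big(n^{1/8}\sqrt{\log n}\big)\to\infty.$$
*In that case $\sqrt n(\hat F_{lc}-F_0)$ converges weakly in $\ell^\infty[0,1]$ to $\mathbb B\circ F_0$, where $\mathbb B$ is a Brownian bridge. The band $\hat F_{lc}\pm z/\sqrt n$, with $z$ a quantile of the Kolmogorov distribution, then has at least its nominal asymptotic coverage on $[0,1]$. Under the assumptions of Theorem 2, the equivalence and these consequences hold whenever $K/n^{1/4}\to\infty$.*

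*Proof.* Compare the rates with $n^{-1/2}$ and apply Donsker's theorem. ∎

**Remark.** The Hessian computed by Chu et al. (2024) is a weighted graph Laplacian in which each observation joins $L_i$ to $R_i$. Punctual visits split the interior of this graph into separate chains, one for each offset. Jitter connects the chains. That random sampling can remove aliasing is an old idea in spectral estimation (Shapiro and Silverman, 1960).

## 3 Lower bounds and study design

Fix $F_0$ satisfying (A). For $p\in\{1,2\}$, let $\mathcal F_p$ consist of all $F$ such that $F-F_0$ is twice continuously differentiable, vanishes outside $[1/4,3/4]$, and satisfies $\|(F-F_0)^{(p)}\|\le\delta_0$. For small fixed $\delta_0>0$, both classes consist of distribution functions, and the members of $\mathcal F_2$ satisfy (A) with common bounds. No shape constraint is imposed in $\mathcal F_1$.

**Theorem 3.** *There is $c>0$ such that, for all large $n$ and every estimator $\tilde F$,*
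$$\sup_{F\in\mathcal F_p}P_F\Big(\|\tilde F-F\|\ge c\,(r_p+n^{-1/2})\Big)\ge\frac14$$
*in each of the following cases:*

*(i) (S), (J) and (1) hold, and $r_p=(\log n/(nK^2))^{p/(2p+1)}$;*

*(ii) (P) holds with any $K\ge4$, and $r_p=\min\{K^{-p},(nK)^{-p/(2p+1)}\}$.*

*Proof.* See Appendix B. ∎

The proofs of Theorems 1 and 2 are uniform over $\mathcal F_2$. Hence the log-concave MLE is minimax rate optimal under jitter throughout the range (1). Solving $r_p\asymp n^{-1/2}$ gives the table in the introduction.

**Corollary 2.** *Let $Q=nK$, the order of the total number of visits. Under (A), (S) and (J), the allocation $K\asymp n^{1/8}\sqrt{\log n}$ gives*
$$\|\hat F_{lc}-F_0\|=O_p\big(Q^{-4/9}(\log Q)^{2/9}\big).$$
*Under (P), no allocation with $K\ge4$ and no estimator achieves $o_p(Q^{-2/5})$ uniformly over $\mathcal F_2$.*

*Proof.* In the first case the error is $O_p(n^{-1/2})$ and $Q\asymp n^{9/8}\sqrt{\log n}$. In the second, $r_2=Q^{-2/5}$ if $K\le Q^{1/5}$, and $n^{-1/2}\ge Q^{-2/5}$ otherwise. ∎

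## 4 Discussion

Irregular gaps within a subject's schedule reduce the number of visits needed for root-$n$ estimation, whereas different starting times across subjects do not. The irregularity must be independent of the event time, so symptom-driven visits are not covered.

The results are asymptotic, and the constants depend on the amount of jitter. We have not studied finite-sample behavior. We also do not treat values of $K$ beyond (1), log-linear stretches of $F_0$, or schedules that mix gaps of very different orders. The visits at $0$ and $1$ in (S) are used to control the estimator up to the ends of the study. A natural next problem is the limit distribution at the threshold, where the sampling error and the censoring error have the same order.

## A Appendix: Proofs for Section 2

We first show that a solution of the score inequalities lying in a certain neighborhood of $\phi_0$ must lie in a much smaller one. A continuity argument then places $\hat\phi$ in that neighborhood. The energy estimate and the continuity argument adapt standard devices from elliptic equations. The tent perturbations follow Dümbgen et al. (2004), and the last step is an approximate form of the self-consistency equation of Turnbull (1976).

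### A.1 Preliminaries

The constants $c,C>0$ may change from line to line. They depend only on the constants in (S) and (J) and on bounds for the quantities in (A). We take $n$ large throughout.

Put $h=(\log n/(nK^2))^{1/5}$ in the *jittered case* (Theorem 1), and $h=1/K$ in the *general case* (Theorem 2). In both cases,
$$Kh\le1,\qquad \log n/n\le K^2h^5.\tag{2}$$
Let $w=\kappa_nh$, where $\kappa_n\to\infty$ arbitrarily slowly and $\kappa_n\le\log K$. In the jittered case $Kh\to0$, and we also require $Kw\to0$.

Let $\mathcal B$ and $\mathcal R$ index the bounded and the right-censored observations, and write $\Delta_i\xi=\xi(R_i)-\xi(L_i)$. The score at $\phi_0$ in direction $\xi$ is
$$W(\xi)=\frac1n\sum_i\psi_i(\xi),\qquad \psi_i(\xi)=\frac{\Delta_i(F_0\xi)}{\Delta_iF_0},$$
where $F_0\xi$ is taken to be $0$ at $\pm\infty$. Each $\psi_i(\xi)$ has mean zero, by telescoping. With $\mathrm{TV}$ denoting total variation, define
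$$\|\xi\|_*=\int_0^1|\xi|+h\,\mathrm{TV}(\xi)+\frac{|\xi(0)|+|\xi(1)|}{K},\qquad q_i(t;F)=\frac{F(R_i\wedge t)-F(L_i\wedge t)}{F(R_i)-F(L_i)}.$$
Partition $[0,1]$ into *blocks*: the sets $\{0\}$ and $\{1\}$, and intervals with lengths in $[h/2,h]$.

**Lemma 1.** *The following hold on an event $\Omega_n$ whose probability tends to one.*

*(a) The points $0$ and $1$ are data points, $|\mathcal R|\ge cn$, and $|W(1)|+\|\mathbb F_n-F_0\|\le C\sqrt{\log n/n}$. Every $t\in(0,1]$ belongs to at least $cn/K$ and at most $Cn/K$ bounded observed intervals.*

*(b) For every interval $I$, $|W(\mathbf 1_I)|\le CKh^2$. For every $\xi$ of bounded variation, $|W(\xi)|\le CK^2h^2\|\xi\|_*$ and*
$$\frac1n\sum_{\mathcal B}\big(|\xi(L_i)|+|\xi(R_i)|\big)+\frac1{nK}\sum_{\mathcal R}|\xi(L_i)|\le C\|\xi\|_*.$$
*In particular, at most $Cn(|I|+1/K)$ bounded observed intervals meet $I$.*

*(c) Both $\|n^{-1}\sum_iq_i(\cdot;F_0)-\mathbb F_n\|$ and the oscillation of $\mathbb F_n-F_0$ on any subinterval of length $1/K$ are at most $C\sqrt{Kh}\,h^2$.*

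*(d) In the jittered case, for blocks $B,B'$, the number of $i$ with $(L_i,R_i)\in B\times B'$ is at most $C(n/K)\nu(B)\nu(B')$. It is at least $c(n/K)\nu(B)\nu(B')$ if $B\times B'$ lies in the band in (J).*

*Proof.* By Bernstein's inequality, an average of $n$ independent terms bounded by $b$, with variances at most $v$, is within
$$C\big(\sqrt{v\log n/n}+b\log n/n\big)$$
of its mean with probability at least $1-n^{-10}$.

To make such bounds uniform over intervals, take a grid of $O(n^2)$ points with mesh at most $n^{-2}$, such that each open gap contains $L_1$, $R_1$ or $X_1$ with probability at most $n^{-2}$. With probability tending to one, each gap contains $O(\log n)$ of the sample values. Replacing an interval by the largest closed grid interval inside it then changes a normalized count by $O(\log n/n)$, and $W(\mathbf 1_I)$ by $O(K\log n/n)$. It therefore suffices to compute means and variances and to use (2).

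Each bounded cell of a schedule has $F_0$-mass of order $1/K$, and each unbounded cell has mass of order one. By (S), any $t\in(0,1]$ lies in a bounded cell with probability at least $c_1$. Also $|\psi_i(1)|\le C$. These facts give (a).

For any interval $I$, $|\psi_i(\mathbf 1_I)|$ is at most $CK$ on at most two bounded cells, and at most $C$ on the others. Its variance is thus at most $CK$, which gives the first claim of (b).

Now let $I\subset(0,1)$ have length at most $h$. The expected number of visits in $I$ is at most $CKh$, by (J) in the jittered case and by (S) in the general case. So $\psi_i(\mathbf 1_I)$ has variance at most $CK^2h$, and $|W(\mathbf 1_I)|\le CK^2h^3$. Likewise, $I$ contains at most $Cnh$ endpoints from $\mathcal B$ and at most $CnKh$ from $\mathcal R$. The corresponding counts for $\{0\}$ and $\{1\}$ are at most $Cn/K$ and $n$. The rest of (b) follows by summation by parts on each interval block $B$, using
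$$\sup_B|\xi|\le\frac2h\int_B|\xi|+\mathrm{TV}_B(\xi).$$

For (c), $q_i(t;F_0)$ is the conditional mean of $\mathbf 1(X_i\le t)$ given the observation. Their difference has variance $E\,q_i(1-q_i)\le C/K$, because the cell containing $t$ has mass at most $C/K$ on at least one side of $t$. The bound extends from the grid because $q_i$ is $CK$-Lipschitz and $\mathbb F_n$ is monotone. The oscillation bound also has $v\le C/K$.

The counts in (d) are binomial, and their means obey the stated bounds by (J). Since $(n/K)\nu(B)\nu(B')\ge nKh^2/4\gg\log n$, the bounds hold simultaneously. ∎

From now on we work on $\Omega_n$. For feasible $\phi$, put $D=\phi-\phi_0$. The *knots* of $\phi$ are $0$, $1$ and the points where its slope changes.

**Lemma 2.** *Let $v>0$ be small, and suppose that $|D(t)-D(s)|\le v^2$ whenever $|t-s|\le v$. Then:*

*(i) consecutive knots are at most $Cv$ apart;*

*(ii) $D'\ge-Cv$ on $[0,1-v]$, and $D'\le Cv$ on $[v,1]$;*

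*(iii) if $\phi$ is constant on $[t,1]$, then $1-t\le Cv^2$.*

*Proof.* Between knots, $D''\ge c$. Across a gap of length $\ell>v$, the increment $D(t+v)-D(t)$ therefore grows by at least $cv(\ell-v)$. This is at most $2v^2$, giving (i). Since $D(t)-Ct^2$ is concave, $D(t\pm v)\le D(t)\pm vD'(t)+Cv^2$ for either one-sided derivative, giving (ii). Where $\phi$ is constant, $D'\le-c$, giving (iii). ∎

Define
$$M(\phi)=\sup_{|t-s|\le w\vee K^{-1}}|D(t)-D(s)|,\qquad \Gamma(\phi)=\max\Big\{\frac{M(\phi)}{w^2},\frac{|D(1)|}{Kh^2}\Big\}.$$
Suppose that $\Gamma(\phi)\le2$. Then $|\Delta_iD|\le Cw^2=o(1/K)$ on $\mathcal B$, and $|D(L_i)|\le CKh^2=o(1)$ on $\mathcal R$. A bounded observation contributes $\phi(R_i)+\log(1-e^{-\Delta_i\phi})$ to the log-likelihood, and a left-censored one contributes a linear term. By the mean value theorem, the derivative of $l$ in direction $\xi$ is
$$\dot l(\phi;\xi)=W(\xi)-\mathcal E(\xi),\qquad \mathcal E(\xi)=\frac1n\sum_{\mathcal B}a_i\,\Delta_iD\,\Delta_i\xi+\frac1n\sum_{\mathcal R}b_iD(L_i)\xi(L_i),\tag{3}$$
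where $a_i\in[cK^2,CK^2]$ and $b_i\in[c,C]$ do not depend on $\xi$. By Lemma 1(b), the two sums in $\mathcal E$ are bounded in absolute value by
$$CK^2M(\phi)\|\xi\|_*\quad\text{and}\quad C\min\{K^2h^2\|\xi\|_*,\,Kh^2\|\xi\|\},\tag{4}$$
respectively.

Call $\xi$ *admissible* if it is concave on each closed interval between consecutive knots, and nondecreasing on the last such interval whenever $\phi$ is constant there. A concave function may jump down at an endpoint. For admissible $\xi$ and small $\epsilon>0$, the values of $\phi+\epsilon\xi$ at the data points satisfy all of the finitely many feasibility constraints.

### A.2 The oscillation bound

**Lemma 3.** *Suppose that $\phi$ is feasible, $\Gamma(\phi)\le1$, and*
$$\mathcal E(\xi)\ge-|W(\xi)|\quad\text{for all admissible }\xi.\tag{5}$$
*Then $\Gamma(\phi)=o(1)$, uniformly over such $\phi$ and over $\Omega_n$.*

*Proof.* Taking $\xi=\pm1$ gives $|D(1)|\le C(\sqrt{\log n/n}+w^2)=o(Kh^2)$. It remains to prove that $M(\phi)=o(w^2)$. We use Lemma 2 with $v=w$. Fix $t_0\in[0,1]$; all estimates below are uniform in $t_0$.

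For a short interval $H=[\sigma,\tau]$ whose endpoints are knots, put
$$\xi_H(t)=D(\tau)-D\big((t\vee\sigma)\wedge\tau\big).$$
This function is admissible, since on $H$ it equals $\phi_0-\phi$ plus a constant. By Lemma 2(ii),
$$\mathrm{TV}(\xi_H)=\mathrm{TV}_H(D)\le\|\xi_H\|+Cw|H|.\tag{6}$$
Let $\mathcal A_H$ index the bounded observed intervals contained in $H$, and $\mathcal C_H$ those with $\sigma$ or $\tau$ in their interior. Then (3)–(5) give
$$\frac{K^2}n\sum_{\mathcal A_H}(\Delta_iD)^2\le C\Big\{\frac{K^2}n\sum_{\mathcal C_H}|\Delta_iD|\,|\Delta_i\xi_H|+|W(\xi_H)|+Kh^2\|\xi_H\|\Big\}.\tag{7}$$

**The general case.** Choose $H$ of length at most $Cw$, containing $[t_0-2w,t_0+2w]\cap[0,1]$, with each endpoint in $\{0,1\}\cup[2w,1-2w]$. Then $\mathrm{TV}(\xi_H)\le Cw^2$ and $\xi_H(1)=0$. The first claim of Lemma 1(b) gives $|W(\xi_H)|\le Cw^2/K$.

On $\mathcal C_H$, both increments in (7) are at most $Cw/K$ by Lemma 2(ii), and $|\mathcal C_H|\le Cn/K$. The right side of (7) is therefore at most $Cw^2/K=o(w^3)$. As $|\mathcal A_H|\le Cnw$, the Cauchy–Schwarz inequality yields
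$$\frac Kn\sum_{\mathcal A_H\cup\mathcal C_H}|\Delta_iD|=o(w^2).$$

Let $\zeta$ be the negative part of $D'$ if $t_0\le1/2$, and the positive part otherwise. On the $w$-neighborhood of $H$ we have $\zeta\le Cw$. Since $D'(t)-Ct$ is nonincreasing, $\zeta$ also has total variation at most $Cw$ there. On any observed interval, either $D'$ has constant sign or $\zeta$ vanishes somewhere. Hence
$$\int_{L_i}^{R_i}|D'|\le|\Delta_iD|+\frac CK\,\mathrm{TV}_{(L_i,R_i)}(\zeta).$$
Sum over $\mathcal A_H\cup\mathcal C_H$ and use both covering bounds in Lemma 1(a). This gives $\int_H|D'|\le o(w^2)+Cw/K=o(w^2)$, as required.

**The jittered case.** Here $h\ll w\ll1/K$.

*Step 1: the observed increments are small on average.* Fix an integer $N\ge4$. For $k\le N$, let $H_k$ be the smallest interval with knot endpoints that contains
$$[t_0-3kc_2/K,\;t_0+3kc_2/K]\cap[0,1].$$
We have $\|\xi_{H_k}\|\le C_Nw^2$, and (6) gives $\|\xi_{H_k}\mathbf 1_{H_k}\|_*\le C_Nw^2/K$. The function $\xi_{H_k}$ is constant to the left of $H_k$ and zero to its right. Thus Lemma 1(b) gives $|W(\xi_{H_k})|\le C_NKh^2w^2=o(Kw^4)$.

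Put $e(\mathcal A)=Kn^{-1}w^{-4}\sum_{\mathcal A}(\Delta_iD)^2$. On $\mathcal C_{H_k}$ we have $|\Delta_i\xi_{H_k}|\le Cw^2$, and $|\mathcal C_{H_k}|\le Cn/K$. Dividing (7) by $Kw^4$ and applying Cauchy–Schwarz gives
$$e(\mathcal A_{H_k})\le C\sqrt{e(\mathcal C_{H_k})}+o(1),$$
with $C$ independent of $N$.

Since $e(\mathcal C_{H_N})\le C$, we get $e(\mathcal A_{H_N})\le C$. The sets $\mathcal C_{H_k}$, $k<N$, are disjoint subsets of $\mathcal A_{H_N}$, because observed intervals have length at most $c_2/K$ and knot gaps are $o(1/K)$. So some $k\in[N/2,N)$ has $e(\mathcal C_{H_k})\le C/N$, and for this $k$,
$$e(\mathcal A_{H_k})\le CN^{-1/2}+o(1).$$
As $N$ is arbitrary, another use of Cauchy–Schwarz shows that, for every fixed $b$,
$$\frac Kn\sum_{i\in\mathcal B:\ |L_i-t_0|\le b/K}|\Delta_iD|=o(w^2).\tag{8}$$

*Step 2: $D$ is close to a constant in mean.* Let $H^\circ$ be the set of points of $[0,1]$ within $(c_2+4)/K$ of $t_0$. Summing over the blocks within any fixed multiple of $1/K$ of $t_0$, (6) gives
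$$\sum_B\nu(B)\operatorname{osc}_BD\le CKh(w^2+w/K)=o(w^2).\tag{9}$$
Fix $\alpha<\alpha'<\beta'<\beta$ and define
$$G(s)=\int_{\alpha'\le K|t-s|\le\beta'}|D(t)-D(s)|\,d\nu(t).$$
Because $Kh\to0$, the blocks $B,B'$ containing such a pair $s,t$, taken in increasing order, satisfy the lower bound in Lemma 1(d). Each observation joining them satisfies
$$|D(t)-D(s)|\le|\Delta_iD|+\operatorname{osc}_BD+\operatorname{osc}_{B'}D.$$
Average over these observations and sum over pairs of blocks. By (8) and (9), $\int_{H^\circ}G\,d\nu=o(w^2)$.

Let $\gamma=(\beta'-\alpha')/2$. If $|s-s'|\le\gamma/K$, the domains of integration for $G(s)$ and $G(s')$ share $\nu$-mass at least $\gamma$. Therefore
$$|D(s)-D(s')|\le\{G(s)+G(s')\}/\gamma.$$
Cut $H^\circ$ into a bounded number of intervals with lengths in $[\gamma/(4K),\gamma/(2K)]$. Each contains a point at which $G=o(w^2)$. Chaining through these points gives a constant $d$ such that $Z=D-d$ satisfies
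$$\int_{H^\circ}|Z|\,d\nu=o(w^2).\tag{10}$$
In particular, $Z=o(w^2)$ at $0$ or $1$ if that point lies in $H^\circ$.

*Step 3: from the mean to the supremum.* Let
$$\mu=\frac1{nK^2}\sum_{\mathcal B}a_i(\delta_{L_i}+\delta_{R_i}).$$
By Lemma 1(b) and (d), $c|I|\le\mu(I)\le C|I|$ for all intervals $I\subset(0,1)$ with $|I|\ge3h$.

Let $\xi$ be admissible, with $\|\xi\|\le1$ and $\mathrm{TV}(\xi)\le2$. Suppose that it vanishes outside an interval $I\subset(0,1)$ of length at most $Cw$, lying within $3/K$ of $t_0$. No observed interval has both ends in $I$. If its end $x_i$ is in $I$ and $y_i$ is its other end, then
$$\Delta_iD\,\Delta_i\xi=\xi(x_i)\{Z(x_i)-Z(y_i)\}.$$
By Lemma 1(d), (9) and (10),
$$\frac1n\sum_{i\in\mathcal B:\,x_i\in I}a_i|Z(y_i)|\le CK^2w\sum_{B\subset H^\circ}\nu(B)\sup_B|Z|=o(K^2w^3).$$
Both $W(\xi)$ and the right-censored part of $\mathcal E(\xi)$ are $O(K^2h^2w)=o(K^2w^3)$. Hence (5) becomes
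$$\int\xi Z\,d\mu\ge-o(w^3).\tag{11}$$

Fix $\epsilon\in(0,1)$ and put $w'=c\epsilon w$ with $c$ small. Suppose that $Z\ge\epsilon w^2$ somewhere within $2/K$ of $t_0$. Since $Z$ is convex between knots, $Z(\tau)\ge\epsilon w^2$ at an adjacent knot $\tau$. By (10), $\tau\notin\{0,1\}$. If $\tau\le1/2$, Lemma 2(ii) gives $Z\ge\epsilon w^2/2$ on $[\tau,\tau+w']$. The admissible function
$$\xi(t)=-\big(1-(t-\tau)/w'\big)_+\mathbf 1(t\ge\tau)$$
then has $\int\xi Z\,d\mu\le-c\epsilon^2w^3$, contradicting (11). If $\tau>1/2$, use its reflection about $\tau$, which is also admissible. Thus $Z\le o(w^2)$ within $2/K$ of $t_0$.

Suppose next that $Z(t)\le-\epsilon w^2$ for some $t$ within $1/K$ of $t_0$. By Lemma 2(ii), $Z\le-\epsilon w^2/2$ for a distance $2w'$ from $t$ toward the nearer endpoint of $[0,1]$. By (10), this stretch cannot reach that endpoint. Write it as $[x-w',x+w']\subset(0,1)$.

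Let $\sigma$ be the last knot not exceeding $x-w'/2$, and $\tau$ the first knot not below $x+w'/2$. Let $\xi$ be the tent on $[\sigma,\tau]$ with peak $\xi(x)=1$. By Lemma 2(iii), it vanishes on any final flat piece of $\phi$, so it is admissible. We have $\tau-\sigma\le Cw$, and $\xi\ge1/2$ within $w'/4$ of $x$. Using the upper bound on $Z$ just proved,
$$\int\xi Z\,d\mu\le-c\epsilon^2w^3+o(w^3),$$
again contradicting (11). Hence $|Z|=o(w^2)$ within $1/K$ of $t_0$, and $M(\phi)=o(w^2)$. ∎

**Lemma 4.** *On $\Omega_n$, $\Gamma(\hat\phi)<1$.*

*Proof.* For $u\in[0,1]$, let $\mathcal M_u$ be the set of maximizers of the concave function $l(\phi)-(1-u)W(\phi)$ over feasible $\phi$ with $\Gamma(\phi)\le2$. This domain is compact and convex. So each $\mathcal M_u$ is nonempty and convex, and the graph of $u\mapsto\mathcal M_u$ is compact.

A member with $\Gamma=1$ would satisfy $uW(\xi)-\mathcal E(\xi)\le0$ for all admissible $\xi$, and hence (5). Lemma 3 rules this out. Each $\mathcal M_u$ therefore lies entirely in $\{\Gamma<1\}$ or entirely in $\{\Gamma>1\}$. The two corresponding sets of $u$ are closed, so one of them is empty.

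By Lemma 1(a) or (d), consecutive data points are at most $Ch$ apart. The linear interpolant of $\phi_0$ therefore has $\Gamma=o(1)$. It belongs to $\mathcal M_0$, since the gradient vanishes there. Thus $\mathcal M_1\subset\{\Gamma<1\}$. Its members are local, and hence global, maximizers of $l$. The set of global maximizers is convex and avoids $\{\Gamma=1\}$, so it too lies in $\{\Gamma<1\}$. ∎

### A.3 Proof of Theorem 2 and of the upper bound in Theorem 1

Write $\hat F=\hat F_{lc}$. Fix $t\in[0,1]$ and let $\xi(s)=\hat F(s\wedge t)/\hat F(s)-\hat F(t)$. Direct substitution gives
$$\dot l(\hat\phi;\xi)=\frac1n\sum_iq_i(t;\hat F)-\hat F(t).\tag{12}$$
Let $\bar\xi$ interpolate $\xi$ linearly between knots. Both $\pm\bar\xi$ are admissible, since $\xi$ is constant on any flat piece of $\hat\phi$. Hence $\dot l(\hat\phi;\bar\xi)=0$.

Put $\eta=\xi-\bar\xi$. On the $j$th interval between knots, $\hat\phi$ increases by some $d_j\le Cw$, and $\sum_jd_j\le C$. The supremum and the variation of $\eta$ on that interval are zero if it lies to the left of $t$. They are $O(d_j^2)$ if it lies to the right of $t$, and $O(d_j)$ if it contains $t$. Since $\eta(0)=\eta(1)=0$, we get $\|\eta\|_*\le Cw^2$. By (3), (4) and Lemma 1(b),
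$$|\dot l(\hat\phi;\xi)|=|\dot l(\hat\phi;\eta)|\le CK^2w^4.\tag{13}$$

Next, $q_i(t;\hat F)=q_i(t;F_0)$ unless $L_i<t<R_i$. In that event, $q_i(t;e^\phi)$ equals
$$\frac{e^{\phi(t)-\phi(L_i)}-1}{e^{\Delta_i\phi}-1},\qquad e^{\phi(t)-\phi(R_i)},\qquad\frac{e^{\phi(t)-\phi(L_i)}-1}{e^{-\phi(L_i)}-1}$$
for bounded, left-censored and right-censored observations, respectively. All finite endpoints here are within $c_2/K$ of $t$. By Lemma 4, replacing $\phi_0$ by $\hat\phi$ changes the first expression by at most $CKw^2$, and the other two by at most $Cw^2$. At most $Cn/K$ observations are of the first kind. Therefore
$$\frac1n\sum_i|q_i(t;\hat F)-q_i(t;F_0)|\le Cw^2.$$
Together with (12), (13) and Lemma 1(c), this gives
$$\|\hat F-\mathbb F_n\|\le C(w^2+K^2w^4)\le C\kappa_n^4h^2\quad\text{on }\Omega_n.$$
Since $\kappa_n$ may diverge arbitrarily slowly, $\|\hat F-\mathbb F_n\|=O_p(h^2)$. ∎

### A.4 Proof of the lower bound in Theorem 1

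We use the standard second-moment method for a mixture of alternatives; see Tsybakov (2009) for background. Fix a smooth $g\ge0$ with maximum $1$ and support in $(0,1)$. For $p\in\{1,2\}$, let $\ell=(\log n/(nK^2))^{1/(2p+1)}$. Let $\xi_1,\ldots,\xi_k$, with $k\asymp1/\ell$, be translates of $g(\cdot/\ell)$ with disjoint supports in $[1/4,3/4]$. Put $\theta=\epsilon\ell^p$ and $F_j=F_0(1+\theta\xi_j)$.

**Lemma 5.** *Assume (A), (S), (J) and (1). For small fixed $\epsilon>0$, each $F_j$ belongs to $\mathcal F_p$, and the total variation distance between the data laws $P_{F_0}$ and $k^{-1}\sum_jP_{F_j}$ tends to zero.*

*Proof.* We have $\|(F_j-F_0)^{(p)}\|\le C\epsilon$, which gives the first claim. The likelihood ratio of $F_j$ to $F_0$ is $\Lambda_j=\prod_i\{1+\theta\psi_i(\xi_j)\}$. Since $K\ell\to0$, no cell has both ends in one support, and (J) gives
$$E_{F_0}\psi_1(\xi_j)^2\asymp K^2\ell.\tag{14}$$
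For $j\ne j'$, the product $\psi_1(\xi_j)\psi_1(\xi_{j'})$ is nonzero only when one end lies in each support, and then it is negative. Thus $E_{F_0}\Lambda_j\Lambda_{j'}\le1$, and
$$E_{F_0}\Big(k^{-1}\sum_j\Lambda_j-1\Big)^2\le k^{-1}\exp(Cn\theta^2K^2\ell)=k^{-1}n^{C\epsilon^2}.$$
This tends to zero for small $\epsilon$, because $k\ge n^{1/6}$. ∎

Take $p=2$, so that $\ell=h$. By (14), under $F_j$ the variable $W(\xi_j)$ has mean at least $c\epsilon K^2h^3$. Since $|\theta\psi_i(\xi_j)|\le1$, its variance is at most $CK^2h/n=CK^4h^6/\log n$. Chebyshev's inequality and Lemma 5 give a constant $c_*>0$ with
$$P_{F_0}\Big(\max_jW(\xi_j)\ge c_*K^2h^3\Big)\to1.\tag{15}$$

Suppose now that $\Omega_n$ occurs and $\|\hat F-\mathbb F_n\|\le\delta^2h^2$, for a fixed $\delta\in(0,1)$. Write $D=\log\{1+(\hat F-F_0)/F_0\}$. By Lemma 1(a) and (c), and $Kh\to0$,
$$M(\hat\phi)\le C\big(\delta^2h^2+\sqrt{Kh}\,h^2+K^{-1}\sqrt{\log n/n}\big)\le C\delta^2h^2.$$
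By Lemma 2(i), consecutive knots are then at most $C\delta h$ apart.

Let $\bar\xi_j$ interpolate $\xi_j$ at the knots. Then $\|\bar\xi_j\|_*\le Ch$ and $\|\xi_j-\bar\xi_j\|_*\le C\delta h$. Also $\bar\xi_j$ vanishes on $[4/5,1]$. So $\pm\bar\xi_j$ are admissible and $W(\bar\xi_j)=\mathcal E(\bar\xi_j)$, with no right-censored contribution. By (4) and Lemma 1(b), for every $j$,
$$|W(\xi_j)|\le|\mathcal E(\bar\xi_j)|+|W(\xi_j-\bar\xi_j)|\le C\delta K^2h^3.$$
For $C\delta<c_*$, this is incompatible with the event in (15). Hence $P(\|\hat F-\mathbb F_n\|\le\delta^2h^2)\to0$. ∎

## B Appendix: Proofs for Section 3

*Proof of Theorem 3.* It suffices to prove the bound separately for $n^{-1/2}$ and for $r_p$. Fix a smooth function $\chi$ supported in $[1/4,3/4]$ and equal to $1$ on $[3/8,5/8]$.

Even for exact observations, $F_0+\epsilon n^{-1/2}\chi$ has chi-square divergence at most $C\epsilon^2/n$ per subject from $F_0$. For small $\epsilon$, Le Cam's two-point bound gives the term $n^{-1/2}$.

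In case (i), the alternatives of Lemma 5 satisfy $\|F_j-F_0\|\ge F_0(0)\theta$. Consider the test that rejects $F_0$ when $\|\tilde F-F_0\|\ge F_0(0)\theta/2$. By Lemma 5, its error probabilities under $F_0$ and under the mixture sum to at least $1-o(1)$. Each kind of error implies an estimation error of at least $F_0(0)\theta/2$, and $\theta=\epsilon r_p$.

In case (ii), put $k=\lceil(nK)^{1/(2p+1)}/K\rceil$ and $\ell=1/(kK)$. Then $\ell^p\asymp r_p$ and $nK\ell^{2p+1}\le1$. One of the intervals $I=[j/k,(j+1)/k)$ has $P(V\in I)\le1/k=K\ell$. Let $g_I$ be the $1$-periodic extension of the bump $g$ rescaled to $I$, and set
$$F_1(t)=F_0(t)+\epsilon\ell^p\chi(t)\,g_I(Kt).$$
For small $\epsilon$, $F_1\in\mathcal F_p$. Since $K\ge4$, a peak of $g_I(K\cdot)$ lies in $[3/8,5/8]$, so $\|F_1-F_0\|\ge\epsilon\ell^p$.

By (P), at every visit of a subject with offset $V$, the function $F_1$ agrees with $F_0+\epsilon\ell^pg_I(V)\chi$. Given $V$ and the schedule, these two distribution functions therefore produce the same law for the observation. The latter has chi-square divergence at most $C\epsilon^2\ell^{2p}\mathbf 1(V\in I)$ from $F_0$, and censoring cannot increase it. The divergence per subject is thus at most
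$$C\epsilon^2K\ell^{2p+1}\le C\epsilon^2/n.$$
Le Cam's two-point bound completes the proof. ∎
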